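\documentclass[envcountsame,envcountsect,11pt]{llncs}
\usepackage[a4paper,margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\EXPTIME}{\textsc{ExpTime}\xspace}
\newcommand{\NEXPTIME}{\textsc{NExpTime}\xspace}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\Nom}{\mathcal{O}_\Gamma}
\newcommand{\D}[1]{\langle#1\rangle}
\newcommand{\ovl}[1]{\overline{#1}}
\newcommand{\at}{\!:\!}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\rS}{\ensuremath{(\mathit{static})}\xspace}
\newcommand{\rT}{\ensuremath{(\mathit{trans})}\xspace}
\newcommand{\rN}{\ensuremath{(\mathit{nominal})}\xspace}
\newcommand{\rC}{\ensuremath{(\mathit{close})}\xspace}
\newcommand{\cwrt}{\mathit{closed\textrm{-}wrt}}
\newenvironment{Definition}{\begin{definition}\em}{\end{definition}}

\title{Simpler ExpTime Tableaux with Global Caching for Hybrid PDL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
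\maketitle

\begin{abstract}
We give a short proof of Nguyen's result that ABox satisfiability in HPDL
(Hybrid Propositional Dynamic Logic) is decided in exponential time by a direct
tableau procedure with global caching. The proof covers the whole logic and every
order of rule applications. It is given for a simplified calculus, with four rules
and no cut, and not for Nguyen's rules verbatim: as printed in the arXiv version of
his paper, these give wrong answers for some orders. For soundness we show that a
maximal generated ABox that holds in a given model is never closed. For
completeness we read a model directly off the surviving states.
\end{abstract}

\section{Introduction}

Propositional dynamic logic (PDL)~\cite{FL79,HKT00} is the modal logic of regular
programs with tests. Pratt~\cite{Pratt80} decided it in exponential time by building
an ``and-or'' graph and deleting the nodes whose eventualities cannot be fulfilled.
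The bound rests on global caching~\cite{GN13}, which means that no node is ever
created twice. Nguyen and Sza{\l}as~\cite{NS09} extended the method to ABoxes, that
is, to finite sets of assertions about named points.

HPDL adds nominals to PDL and remains \EXPTIME-complete~\cite{FL79,SV01}.
Kaminski, Schneider and Smolka~\cite{KSS11} gave an elementary proof of the upper
bound by eliminating Hintikka sets. That method starts from all Hintikka sets,
whereas a tableau procedure generates only the nodes that the input calls for. The
labels of such nodes are partial descriptions, and different descriptions of one
named point have to be reconciled without losing track of eventualities. The
goal-directed procedure of Kaminski and Smolka~\cite{KS14} does this in \NEXPTIME,
and that of Kritsimallis~\cite{Kri17} in double exponential time.

Nguyen~\cite{Ngu17,Ngu20} gave the first direct \EXPTIME tableau procedure for HPDL.
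It has complex nodes, labeled by ABoxes, and simple nodes, labeled by sets of
formulas. Complex nodes are decomposed, have their nominals renamed, and are
re-expanded by cuts. Fulfillment of eventualities is defined by nine inductive
clauses. The correctness proof in~\cite{Ngu17} uses markings, time stamps,
realizations, saturation paths and a model graph with thirteen Hintikka conditions.

In this article, we prove soundness, completeness and the \EXPTIME bound for a
smaller calculus that gives the same guarantees. It works directly on an arbitrary
ABox, generates nodes on demand, caches them globally, shares simple nodes among
complex nodes, and allows expansion and closing to be interleaved in any order. The
simplification comes from the following three points.
\begin{itemize}
\item Complex nodes are never decomposed. When a state asks more of a nominal than a
  complex node provides, we add the enlarged ABox as another complex node. If a
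  complex node is \emph{maximal} among those true in a model, then no such request
  made of it is true in that model. This gives soundness without cuts or renaming.
\item One reachability test replaces ``and''-propagation, ``or''-propagation and the
  checking of eventualities.
\item A state containing a nominal counts as a world only if its label is exactly
  what the complex node says about that nominal. The surviving worlds then form a
  model, with no need to select paths or merge points.
\end{itemize}

The two kinds of nodes, closing relative to a complex node, and continuing an
eventuality at a named point are taken from~\cite{Ngu17}. Restarting with an
enlarged set, in place of a cut, was used for converse by Gor\'e and
Widmann~\cite{GW10}, who also track eventualities in unfinished graphs. Global
caching with nominals but without eventualities appears in~\cite{GKPS10}. Our model
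is of the kind used for elimination~\cite{Pratt79,KSS11}, and following shortest
witnesses is a standard device. Our contribution is the calculus that combines these
ideas, together with the maximality argument. The only result we import is the
linear bound on the Fischer--Ladner closure.

Our Theorem~\ref{thm: main} and Corollary~\ref{cor: time} are Theorem~3.3 and
Corollary~3.4 of~\cite{Ngu17} with our calculus in place of the original one. Some
change is unavoidable, since both directions of that theorem fail for the printed
rules under certain orders of application (see the appendix). We have not examined
the journal version~\cite{Ngu20} and make no claim about its rules.

Section~\ref{sec: prel} recalls the logic. Section~\ref{sec: calc} defines the
calculus and states the results, Section~\ref{sec: ex} works through an example, and
Section~\ref{sec: proofs} contains the proofs. Section~\ref{sec: conc} concludes.

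\section{Preliminaries}\label{sec: prel}

\subsection{Hybrid Propositional Dynamic Logic}

Let $p$ range over propositions, $a,b$ over nominals and $\sigma$ over atomic
programs. As in~\cite{Ngu17}, the input is in negation normal form (NNF), which can
be computed in polynomial time. Formulas and programs are thus given by
\[
\begin{array}{rcl}
\varphi &::=& \top \mid \bot \mid p \mid \lnot p \mid a \mid \lnot a \mid
  \varphi\land\varphi \mid \varphi\lor\varphi \mid \D{\alpha}\varphi \mid
  [\alpha]\varphi,\\[0.5ex]
\alpha &::=& \sigma \mid \alpha;\alpha \mid \alpha\cup\alpha \mid \alpha^* \mid
  \varphi?.
\end{array}
\]
The negation $\ovl{\varphi}$ of $\varphi$ is obtained by exchanging $\top$ with
$\bot$, $p$ with $\lnot p$, $a$ with $\lnot a$, $\land$ with $\lor$ and $\D{\alpha}$
with $[\alpha]$, leaving programs untouched. The \emph{length} of a formula counts
all symbols except $\lnot$, so $\varphi$ and $\ovl{\varphi}$ have equal length.

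A \emph{Kripke model} $\mM$ has a set of points and assigns a set $p^\mM$ of points
to each $p$, a point $a^\mM$ to each $a$, and a binary relation $\sigma^\mM$ to each
$\sigma$. We write $x \models \varphi$ if $\varphi$ is true at $x$. A nominal $a$ is
true at $a^\mM$ only. The operators $;$, $\cup$ and $^*$ denote composition, union
and reflexive-transitive closure, and
$(\varphi?)^\mM = \{(x,x) \mid x \models \varphi\}$. The formula $\D{\alpha}\varphi$
(resp.\ $[\alpha]\varphi$) is true at $x$ if $y \models \varphi$ for some
(resp.\ every) $y$ with $(x,y) \in \alpha^\mM$.

An \emph{ABox} is a finite set of assertions $a\at\varphi$ and $\sigma(a,b)$, which
say that $a^\mM \models \varphi$ and $(a^\mM,b^\mM) \in \sigma^\mM$, respectively.
We write $\mM \models \Gamma$ if all assertions of $\Gamma$ hold in $\mM$, and call
$\Gamma$ \emph{satisfiable} if there is such an $\mM$.

\subsection{Components and Witnesses}

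The following formulas are called \emph{compound}.
\[
\begin{array}{l@{\quad}l@{\qquad\quad}l@{\quad}l}
\textrm{disjunctive} & \textrm{components} &
\textrm{conjunctive} & \textrm{components}\\ \hline
\varphi\lor\psi & \varphi,\ \psi & \varphi\land\psi & \varphi,\ \psi\\
\D{\alpha;\beta}\varphi & \D{\alpha}\D{\beta}\varphi &
  [\alpha;\beta]\varphi & [\alpha][\beta]\varphi\\
\D{\alpha\cup\beta}\varphi & \D{\alpha}\varphi,\ \D{\beta}\varphi &
  [\alpha\cup\beta]\varphi & [\alpha]\varphi,\ [\beta]\varphi\\
\D{\alpha^*}\varphi & \varphi,\ \D{\alpha}\D{\alpha^*}\varphi &
  [\alpha^*]\varphi & \varphi,\ [\alpha][\alpha^*]\varphi\\
{[\psi?]}\varphi & \ovl{\psi},\ \varphi & \D{\psi?}\varphi & \psi,\ \varphi
\end{array}
\]
Each is equivalent to the disjunction or conjunction, respectively, of its
components. A \emph{diamond} is a formula $\D{\alpha}\varphi$. The only
\emph{continuation} of $\D{\sigma}\varphi$ or $\D{\psi?}\varphi$ is $\varphi$. The
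continuations of any other diamond are its components.

Let $\xi'$ be a continuation of a diamond $\xi = \D{\alpha}\varphi$. There is a
\emph{step} in $\mM$ from $(x,\xi)$ to $(y,\xi')$ if $\alpha$ is atomic or a test and
$(x,y) \in \alpha^\mM$, or if $\alpha$ is neither and $y = x$. A \emph{witness} for
$(x,\xi)$ is a finite, possibly empty, sequence of steps from $(x,\xi)$ to a pair
$(y,\chi)$ such that $\chi$ is not a diamond and $y \models \chi$.

\begin{lemma}\label{lem: wit}
\begin{enumerate}
\item $x \models \xi$ if and only if $(x,\xi)$ has a witness.
\item Let $\xi'$ be obtained from a diamond $\xi$ by taking continuations zero or
  more times. If $\xi'$ is not a diamond, then it is shorter than $\xi$. If
  $\xi' = \D{\psi?}\varphi$, then $\psi$ is shorter than~$\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\xi = \D{\alpha_1}\ldots\D{\alpha_j}\chi$, where $j \geq 0$ and $\chi$ is not
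a diamond.

(1) Steps preserve truth backwards, which gives ``if''. For ``only if'', apply the
following claim to $\alpha_1,\ldots,\alpha_j$ in turn: if $(x,y) \in \alpha^\mM$,
then for every $\varphi$ some steps lead from $(x,\D{\alpha}\varphi)$ to
$(y,\varphi)$. The claim is proved by induction on $\alpha$. For $\alpha = \beta^*$,
each $\beta$-transition from $z$ to $z'$ yields steps from $(z,\D{\beta^*}\varphi)$
via $(z,\D{\beta}\D{\beta^*}\varphi)$ to $(z',\D{\beta^*}\varphi)$, and a last step
leads from $(y,\D{\beta^*}\varphi)$ to $(y,\varphi)$. The other cases are immediate.

(2) Taking continuations preserves the form $\D{\beta_1}\ldots\D{\beta_h}\chi$, where
$h \geq 0$ and each $\beta_i$ is a subprogram of one of $\alpha_1,\ldots,\alpha_j$.
\qed
\end{proof}

\section{A Tableau Calculus for HPDL}\label{sec: calc}

Fix an ABox $\Gamma$ in NNF. The empty ABox is satisfiable, so we assume
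$\Gamma \neq \emptyset$. Let $\Nom$ be the set of nominals occurring in $\Gamma$. Let
$\nu$ be the equivalent ABox obtained by writing each $\sigma(a,b)$ as
$a\at\D{\sigma}b$ and adding $a\at a$ for all $a \in \Nom$. For an ABox $U$ and a
set $L$ of formulas, put
\[
U(a) = \{\varphi \mid a\at\varphi \in U\},\qquad
a\at L = \{a\at\varphi \mid \varphi \in L\},\qquad
L/\sigma = \{\varphi \mid [\sigma]\varphi \in L\}.
\]
We say that $L$ has a \emph{clash} if it contains $\bot$, or both $\varphi$ and
$\ovl{\varphi}$ for some $\varphi$.

\subsection{The Data Structure}

\begin{Definition}\label{def: tab}
A \emph{complex node} is an ABox $U \supseteq \nu$. A \emph{simple node} is a pair
$v = (L_v,R_v)$, where the \emph{label} $L_v$ is a set of formulas and $R_v$ is a set
of compound members of $L_v$, called \emph{reduced}. The label must contain all
components of each reduced conjunctive formula and some component of each reduced
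disjunctive formula. We call $v$ a \emph{state} if all compound members of $L_v$ are
reduced, and a \emph{non-state} otherwise. The \emph{entry nodes} of $U$ are the
simple nodes $r_U(a) = (U(a),\emptyset)$ for $a \in \Nom$.

A \emph{tableau} consists of a set of complex nodes and a directed graph of simple
nodes that includes their entry nodes. It records which simple nodes are
\emph{expanded} and, for each complex node $U$, which are \emph{closed w.r.t.}~$U$.
Those not closed w.r.t.~$U$ are \emph{$U$-open}. A complex node $U$ is \emph{open} if
all its entry nodes are $U$-open, and \emph{closed} otherwise. The tableau is
\emph{closed} if all its complex nodes are closed.
\end{Definition}

A node is identified with its content, so adding a node that is already present has
no effect. This is global caching. Note that a state is determined by its label. New
simple nodes are unexpanded and are not closed w.r.t.\ any complex node.

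Relative to a complex node $U$, a state $v$ is of exactly one of three kinds:
\begin{itemize}
\item a \emph{world}, if $L_v = U(a)$ for every nominal $a \in L_v$ (in particular,
  if there is none);
\item \emph{blocked}, if it is not a world but $L_v \subseteq U(a)$ for every nominal
  $a \in L_v$;
\item \emph{demanding}, if $L_v \nsubseteq U(a)$ for some nominal $a \in L_v$.
\end{itemize}
Unexpanded non-states, unexpanded worlds and demanding states are \emph{pending}.

The \emph{$U$-successors} of a non-state or a world are its successors in the graph.
Those of a blocked state $v$ are the entry nodes $r_U(a)$ with
$a \in L_v \subsetneq U(a)$. A demanding state has none. A simple node is
\emph{$U$-live} if it lies on a path that starts at an entry node of $U$, follows
$U$-successors and contains only $U$-open nodes.

\subsection{Tableau Rules}

\begin{Definition}\label{def: trace}
A \emph{$U$-trace} is a finite nonempty sequence of pairs $(v,\xi)$, where $v$ is a
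$U$-open node of the graph and $\xi \in L_v$, linked by the following moves:
\begin{description}
\item[\rm(T1)] $(v,\xi) \to (w,\xi)$, if $v$ is not a world and $w$ is a
  $U$-successor of $v$;
\item[\rm(T2)] $(v,\xi) \to (v,\xi')$, if $v$ is a world, $\xi$ is a compound diamond
  and $\xi'$ is a continuation of~$\xi$;
\item[\rm(T3)] $(v,\D{\sigma}\varphi) \to (w,\varphi)$, if $v$ is an expanded world
  and $w = (\{\varphi\} \cup L_v/\sigma,\,\emptyset)$.
\end{description}
The trace is \emph{successful} if, in its last pair $(v,\xi)$, either $v$ is pending,
or $v$ is a world and $\xi$ is not a diamond.
\end{Definition}

Each rule is applied to an open complex node $U$ and a $U$-live node $v$.
\begin{description}
\item[\rS] If $v$ is an unexpanded non-state, choose a compound
  $\varphi \in L_v \setminus R_v$, and let $C$ be its set of components. If $\varphi$
  is conjunctive, connect $v$ to $(L_v \cup C,\, R_v \cup \{\varphi\})$. Otherwise,
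  connect $v$ to $(L_v \cup \{\psi\},\, R_v \cup \{\varphi\})$ for each $\psi \in C$.
  Mark $v$ as expanded.
\item[\rT] If $v$ is an unexpanded world, connect it to
  $(\{\varphi\} \cup L_v/\sigma,\,\emptyset)$ for each $\D{\sigma}\varphi \in L_v$.
  Mark $v$ as expanded.
\item[\rN] If $v$ is a state and $a \in L_v \nsubseteq U(a)$, add the complex node
  $U \cup (a\at L_v)$ with its entry nodes, and close $v$ w.r.t.~$U$.
\item[\rC] If $L_v$ has a clash, or if for some $\xi \in L_v$ no successful $U$-trace
  starts at $(v,\xi)$, close $v$ w.r.t.~$U$.
\end{description}
Note that a move (T1) always has $L_v \subseteq L_w$.

\subsection{Checking Satisfiability}

To construct a \emph{tableau for $\Gamma$}, start with the complex node $\nu$ and its
entry nodes, and apply rules in any order until none is applicable. The decision
procedure answers ``unsatisfiable'' if the result is closed, and ``satisfiable''
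otherwise.

\begin{theorem}[Soundness and Completeness]\label{thm: main}
For every ABox $\Gamma \neq \emptyset$ in NNF and every tableau $G$ for $\Gamma$
constructed by the above rules, $\Gamma$ is satisfiable if and only if $G$ is not
closed.
\end{theorem}

The two directions are Corollaries~\ref{cor: sound} and~\ref{cor: compl} below.
Together with Lemma~\ref{lem: time}, the theorem yields the following.

\begin{corollary}\label{cor: time}
The procedure decides ABox satisfiability in HPDL in deterministic time $2^{O(kn)}$,
where $n$ is the size of $\Gamma$ and $k = |\Nom| \leq n$.
\end{corollary}

\section{An Illustrative Example}\label{sec: ex}

Let $\eta = \D{\sigma^*}p$ and $\Gamma = \{a\at\eta,\ a\at[\sigma]a,\ a\at\lnot p\}$.
Put $X = \{a,\eta,[\sigma]a,\lnot p\}$ and $Y = X \cup \{\D{\sigma}\eta\}$, so that
$\nu = a\at X$. We close nodes with a clash as soon as they appear.

The rule \rS connects the entry node $(X,\emptyset)$ to a node with a clash and to
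the state $s = (Y,\{\eta\})$, which is demanding for $\nu$. The rule \rN adds the
complex node $U = a\at Y$ and closes $s$ w.r.t.~$\nu$. Now \rC applies to
$(X,\emptyset)$, and $\nu$ becomes closed.

The entry node $r_U(a) = (Y,\emptyset)$ is connected to a node with a clash and to
the cached state $s$, which is a world for $U$. By \rT, $s$ gets the successor
$w = (\{\eta,a\},\emptyset)$, and by \rS, $w$ gets the successors
\[
t_1 = (\{\eta,a,p\},\{\eta\}), \qquad t_2 = (\{\eta,a,\D{\sigma}\eta\},\{\eta\}).
\]
The state $t_1$ is demanding. The rule \rN closes it w.r.t.~$U$ and adds
$U \cup \{a\at p\}$, whose entry node has a clash. The state $t_2$ is blocked. Every
$U$-trace from $(r_U(a),\eta)$ now stays on the cycle
\[
(r_U(a),\eta) \to (s,\eta) \to (s,\D{\sigma}\eta) \to (w,\eta) \to (t_2,\eta)
\to (r_U(a),\eta)
\]
and is therefore not successful. So \rC closes $r_U(a)$ w.r.t.~$U$. All three complex
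nodes are closed, and $\Gamma$ is unsatisfiable.

\section{Proofs}\label{sec: proofs}

\subsection{Complexity Analysis}

Let $\cl(\Gamma)$ be the least set that contains $\nu(a)$ for all $a \in \Nom$ and is
closed under negation, taking components, and passing from $\D{\sigma}\varphi$ or
$[\sigma]\varphi$ to $\varphi$. This is the Fischer--Ladner closure. Up to negation,
it has at most one member for each occurrence of a subformula or subprogram in $\nu$,
and it is computable in polynomial time~\cite{FL79,HKT00}. Thus
$m = |\cl(\Gamma)|$ is $O(n)$.

\begin{lemma}\label{lem: time}
Every construction of a tableau for $\Gamma$ stops after $2^{O(kn)}$ rule
applications, each of which can be found and performed in time $2^{O(kn)}$.
\end{lemma}

\begin{proof}
The rules produce only formulas of $\cl(\Gamma)$, so there are at most $3^m$ simple
nodes and $2^{km}$ complex nodes. Each application expands an unexpanded node or
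closes a $U$-open node w.r.t.~$U$, and neither is ever undone. Hence there are at
most $3^m(1+2^{km})$ applications. For each $U$, liveness and the existence of
successful traces are reachability problems in graphs with at most $m3^m$ vertices.
\qed
\end{proof}

\subsection{Soundness}

Fix a model $\mM$ of $\Gamma$. If $x \models \xi$, let $d(x,\xi)$ be the least number
of steps in a witness for $(x,\xi)$, which exists by Lemma~\ref{lem: wit}(1). A
simple node $v$ \emph{fits} a point $x$ if
\begin{itemize}
\item all formulas of $L_v$ are true at $x$, and
\item every diamond $\xi \in R_v$ has a continuation $\xi' \in L_v$ with
  $d(x,\xi') < d(x,\xi)$.
\end{itemize}
In particular, if $\mM \models U$, then $r_U(a)$ fits $a^\mM$.

\begin{lemma}\label{lem: fit}
Consider any stage of the construction and a complex node $U$ with $\mM \models U$.
Suppose that all nodes of the graph that fit some point are $U$-open. If a node $v$
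of the graph fits $x$ and $\xi \in L_v$, then a successful $U$-trace starts at
$(v,\xi)$.
\end{lemma}

\begin{proof}
We use lexicographic induction on $(d(x,\xi),\ m-|L_v|,\ m-|R_v|)$. If $v$ is
pending, or $v$ is a world and $\xi$ is not a diamond, then $(v,\xi)$ alone is a
successful trace. Otherwise it suffices to find a move to a node that fits some
point and makes the triple smaller.
\begin{itemize}
\item \emph{$v$ is a non-state, expanded on $\varphi$.} Since $x \models \varphi$,
  some successor $w$ has a label true at $x$. If $\varphi$ is a diamond, take the
  successor that adds the continuation used by a shortest witness for $(x,\varphi)$.
  Then $w$ fits $x$. Move to $(w,\xi)$ by (T1). Here $L_w \supseteq L_v$ and
  $R_w \supsetneq R_v$.
\item \emph{$v$ is blocked}, say $a \in L_v \subsetneq U(a)$. Then $x = a^\mM$, so
  $r_U(a)$ fits $x$ and has a strictly larger label. Move to $(r_U(a),\xi)$ by (T1).
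\item \emph{$v$ is an expanded world and $\xi$ is a compound diamond.} Then
  $\xi \in R_v$, so some continuation $\xi' \in L_v$ has $d(x,\xi') < d(x,\xi)$. Move
  to $(v,\xi')$ by (T2).
\item \emph{$v$ is an expanded world and $\xi = \D{\sigma}\varphi$.} Let the first
  step of a shortest witness for $(x,\xi)$ lead to $(y,\varphi)$. Then
  $w = (\{\varphi\} \cup L_v/\sigma,\,\emptyset)$ fits $y$ and
  $d(y,\varphi) < d(x,\xi)$. Move to $(w,\varphi)$ by (T3). \qed
\end{itemize}
\end{proof}

\begin{corollary}[Soundness]\label{cor: sound}
If $\Gamma$ is satisfiable, then no tableau $G$ for $\Gamma$ is closed.
\end{corollary}

\begin{proof}
Let $\mM \models \Gamma$. Then $\mM \models \nu$, so we can choose $U$ maximal under
inclusion among the complex nodes of $G$ that hold in $\mM$. We claim that no node
that fits a point is ever closed w.r.t.~$U$. Since $r_U(a)$ fits $a^\mM$, it follows
that $U$ is open.

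Suppose that $v$, fitting $x$, is the first such node to be closed w.r.t.~$U$. The
rule used was not \rC, because $L_v$ has no clash and Lemma~\ref{lem: fit} applied
just before. So it was \rN, with $a \in L_v \nsubseteq U(a)$. But then $x = a^\mM$,
and $U \cup (a\at L_v)$ is a strictly larger complex node of $G$ that holds in $\mM$.
This contradicts the choice of~$U$.
\qed
\end{proof}

\subsection{Completeness}

Let $U$ be an open complex node of a tableau for $\Gamma$. Its entry nodes are
$U$-live. As no rule is applicable, no $U$-live node is pending or has a clash. A
$U$-trace that starts at a $U$-live node visits only $U$-live nodes. Since \rC is not
applicable, we obtain:
\begin{quote}
$(*)$\quad If $v$ is $U$-live and $\xi \in L_v$, then some $U$-trace leads through
$U$-live nodes from $(v,\xi)$ to a pair $(w,\chi)$, where $w$ is a world and $\chi$
is not a diamond.
\end{quote}

Let $W$ be the set of $U$-live worlds. For $a \in \Nom$, apply $(*)$ to $(r_U(a),a)$.
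The trace can only use (T1), so it ends at a member of $W$ whose label contains $a$.
Every world containing $a$ has the label $U(a)$, so this member is unique. Call it
$a^\mM$. Define a model $\mM$ on $W$ by these points and by
\[
p^\mM = \{v \in W \mid p \in L_v\}, \qquad
\sigma^\mM = \{(v,w) \in W \times W \mid L_v/\sigma \subseteq L_w\}.
\]
Nominals outside $\Nom$ are interpreted arbitrarily.

\begin{lemma}\label{lem: truth}
If $v \in W$ and $\varphi \in L_v$, then $v \models \varphi$ in $\mM$.
\end{lemma}

\begin{proof}
We use induction on the length of $\varphi$. For $\top$, $\bot$, $p$, $\lnot p$, $a$
and $\lnot a$, the claim follows from the definition of $\mM$ and the absence of
clashes. For $\land$ and $\lor$, it follows from the induction hypothesis, as $v$ is
a state.

Let $\varphi$ be a diamond. Take a trace from $(v,\varphi)$ given by $(*)$ and keep
only the pairs whose node is a world. We check that the result is a witness for
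$(v,\varphi)$, so that $v \models \varphi$ by Lemma~\ref{lem: wit}(1). Two
consecutive pairs of it were linked in one of two ways.
\begin{itemize}
\item By a move (T3) from some $(w,\D{\sigma}\xi)$, followed by zero or more moves
  (T1) up to $(w',\xi)$. Labels do not shrink along (T1), so
  $L_w/\sigma \subseteq L_{w'}$, and this is a step in~$\mM$.
\item By a move (T2) at some $w$. This is a step provided that $w \models \psi$ when
  the diamond is $\D{\psi?}\xi$. In that case $\psi \in L_w$, and $\psi$ is shorter
  than $\varphi$ by Lemma~\ref{lem: wit}(2), so the induction hypothesis applies.
\end{itemize}
The last formula is also shorter than $\varphi$, and hence is true at the last world.

Let $\varphi = [\alpha]\chi$ and suppose that $v \not\models \varphi$. Then
$(v,\ovl{\varphi})$ has a witness $(v_0,\xi_0),\ldots,(v_h,\xi_h)$. We show that
$\ovl{\xi_i} \in L_{v_i}$ for all $i$. This holds for $i = 0$. Assume it for some
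$i < h$.
\begin{itemize}
\item If $\xi_i = \D{\sigma}\xi_{i+1}$, then
  $\ovl{\xi_{i+1}} \in L_{v_i}/\sigma \subseteq L_{v_{i+1}}$.
\item If $\xi_i = \D{\psi?}\xi_{i+1}$, then $v_{i+1} = v_i$, $v_i \models \psi$, and
  $L_{v_i}$ contains $\ovl{\psi}$ or $\ovl{\xi_{i+1}}$. The former is excluded by
  Lemma~\ref{lem: wit}(2) and the induction hypothesis.
\item Otherwise $v_{i+1} = v_i$, and $\ovl{\xi_{i+1}}$ is a component of the
  conjunctive formula $\ovl{\xi_i}$.
\end{itemize}
Thus $\ovl{\xi_h} \in L_{v_h}$. This formula is shorter than $\varphi$ by
Lemma~\ref{lem: wit}(2), so it is true at $v_h$, which contradicts
$v_h \models \xi_h$.
\qed
\end{proof}

\begin{corollary}[Completeness]\label{cor: compl}
If some tableau for $\Gamma$ is not closed, then $\Gamma$ is satisfiable.
\end{corollary}

\begin{proof}
Take an open complex node $U$ and build $\mM$ as above. The label of $a^\mM$ is
$U(a) \supseteq \nu(a)$. By Lemma~\ref{lem: truth}, $\mM \models \nu$, and so
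$\mM \models \Gamma$.
\qed
\end{proof}

\section{Concluding Remarks}\label{sec: conc}

We have shown that four tableau rules with global caching, applied in any order,
decide ABox satisfiability in HPDL in exponential time. The completeness proof uses
only that no rule applies to one open complex node, so the procedure may answer
``satisfiable'' as soon as such a node exists.

The proof also covers on-demand cuts in the style of~\cite{Ngu17}. Replace \rN, for a
state $v$ with $a \in L_v \nsubseteq U(a)$, by the following rule. If
$\ovl{\varphi} \in U(a)$ for some $\varphi \in L_v$, close $v$ w.r.t.~$U$. Otherwise,
close the entry nodes of $U$ w.r.t.~$U$, and add the complex nodes
$U \cup (a\at L_v)$ and $U \cup \{a\at\ovl{\varphi}\}$ for all
$\varphi \in L_v \setminus U(a)$. In the first case, $v$ fits no point of a model of
$U$. In the second, every model of $U$ satisfies one of the added nodes, and they are
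all strictly larger than $U$, so this case never occurs for the maximal $U$ of
Corollary~\ref{cor: sound}. The remaining proofs are unchanged. We have implemented
neither variant and make no claim about their performance in practice.

\appendix
\section{Order Dependence of the Original Rules}

Theorem~3.3 of~\cite{Ngu17} is stated for every order of rule applications. The two
runs below show that it does not hold in that generality. Rule names and notation in
this appendix are those of~\cite{Ngu17}, and nothing above depends on it. Both runs
use unfavorable orders, so they do not exclude a repair based on rule priorities.

\paragraph{An unsatisfiable ABox whose root is never closed.}
Let $\Gamma = \{a\at\D{\sigma^*}\bot\}$, with the one-state automaton $A$ for
$\sigma^*$. Expand all nodes and close those whose label contains $\bot$ or
$a\at\bot$. There is a path $\nu \to v_1 \to v_2 \to u$, where the non-state $v_2$
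and the complex state $u$ have the label $\{a\at\D{\sigma}\D{A,0}\bot\}$. This
assertion is not $\Diamond$-realizable at $u$ w.r.t.~$u$, so instruction~1(b) of \rC
gives $u$ the status $\cwrt(\{u\})$. Apply \rC next to $v_2$, which gets the same
status by~2(b).

The status of $v_2$ can no longer change. Instruction~1(a) does not apply, 1(b) needs
a complex state among the ancestors, 2 excludes the status $\cwrt(\ldots)$, and 3
concerns states. Hence $v_1$ and $\nu$ never become closed.

\paragraph{A satisfiable ABox whose root is closed.}
Let $\Gamma = \{a\at\D{\sigma;b?}p,\ a\at\D{\sigma;b?}q\}$, with the automaton $A$
given by $0 \xrightarrow{\sigma} 1 \xrightarrow{b?} 2$. Expansion yields one complex
state $u$ and, below it, simple nodes $w_p$ and $w_q$ with the labels
$\{b,\D{A,2}p\}$ and $\{b,\D{A,2}q\}$. Apply \rN to $w_p$, which makes $u$
incomplete, and then to $w_q$, which only makes $w_q$ blocked.

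Re-expansion adds $b\at\D{A,2}p$ on one branch and $b\at[A,2]\lnot p$ on the other.
Expand both branches up to and including their complex states, which are connected
to the cached simple nodes. At either state, $a\at\D{\sigma}\D{A,1}q$ could be
realized only through $w_q$ and condition~2(i) of Definition~3.2 of~\cite{Ngu17}.
That condition needs $b\at\D{A,2}q$, which neither full label contains. If \rC is
applied now, before \rN, then 1(b) and 1(a) close both states, and 2(a) closes all
their ancestors, including $\nu$. Yet $\Gamma$ holds in any model with a
$\sigma$-edge from $a$ to $b$ in which $p$ and $q$ are true at $b$.

\end{document}
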